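# Basis Learning from Non-Sparse Samples: the Zeros Created by ℓ₁-Minimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article asks how many zero coefficients the $\ell_1$-criterion for learning a basis of $\mathbb R^K$ with unit-norm atoms creates by itself. For any training set spanning the space, every local minimum has at least $K(K-1)/2$ zeros, and the numbers of zeros per row obey Landau's inequalities for tournaments. Conversely, all row counts of at most $K-1$ that obey these inequalities occur at the global minimum for some open set of data. For $N$ independent standard Gaussian signals, with $K$ fixed and $N\to\infty$, the expected number of strict local minima is asymptotic to a constant times $N^{K(K-1)/4}$. The same holds, with a constant in closed form, for the bases satisfying the local identifiability condition of Gribonval and Schnass. If afterwards $K\to\infty$, the expected count of strict local minima concentrates on those with a fraction $(2+\sqrt3)/4\approx93.3\%$ of the $K(K-1)$ possible zeros.

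**Keywords:** basis learning, $\ell_1$-minimisation, local minima, Kac–Rice formula

## I. INTRODUCTION

Zeros are persuasive. When a learned basis represents the training signals with many coefficients that vanish exactly, and is certified to be a local minimum, it is tempting to conclude that a sparse structure has been found. To judge this conclusion we have to know what the method returns when there is nothing to find. For a fixed dictionary, counting the constraints at a vertex of a linear program gives the answer. Once the basis is learned, the cost is curved and a minimum need not be a vertex.

The theory of $\ell_1$ dictionary learning has mostly treated signals that really are sparse. Gribonval and Schnass [1], [2] gave an algebraic condition for a basis to be a local minimum and verified it for incoherent bases with Bernoulli–Gaussian coefficients. Wu and Yu [3] located the boundary of local identifiability, and Geng, Wang and Wright [4] treated overcomplete dictionaries. Wang, Wu and Yu [5] showed, for sparse models, that no basis other than the generating one can be a sharp local minimum of the expected cost. Without a model for the data, [2] and recently Dorrell [6] give first-order conditions, which do not by themselves force any zeros in our setting. We know of no earlier determination of the number of zeros that the criterion forces, or of the number of its local minima on noise.

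Related questions are familiar in statistical physics. Local minima of smooth random functions are counted with the Kac–Rice formula [7]. For the perceptron with a piecewise linear cost, Franz, Sclocchi and Urbani [8] found by simulations and replica calculations that minima in the non-convex phase have as many exact contacts as degrees of freedom. We will see that basis learning behaves differently.

Section II sets up the optimality conditions and Section III determines the possible numbers of zeros. Section IV counts the local minima for Gaussian signals according to their zeros. Section V discusses what remains open.

## II. BASIS LEARNING VIA ℓ₁-MINIMISATION

Let $K\ge2$ and $D=K(K-1)/2$. The training signals $y_n$ form a $K\times N$ matrix $Y$ of rank $K$. We minimise
$$\mathcal C_1(\Phi)=\|\Phi^{-1}Y\|_1$$
over the set $\mathcal D$ of invertible matrices with unit columns $\varphi_k$. Here $\|\cdot\|_1$ sums the absolute values of all entries. Unmarked norms and inner products are Euclidean or Frobenius.

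For $X=\Phi^{-1}Y$, with rows $x^k$ and columns $x_n$, we use the following notation.

- $\bar\Lambda$ is the set of zero positions of $X$. Row $k$ has $z_k$ zeros, $z=(z_1,\dots,z_K)$ is the *profile*, and $|z|=\sum_kz_k$.
- As in [1], $\bar X_k$ consists of the columns of $X$ that vanish in row $k$, with that row removed.
- $G=\Phi^*\Phi$, $c_k=\|x^k\|_1>0$ and $C=\operatorname{diag}(c)$.
- $\mathcal E$ is the $2D$-dimensional space of $K\times K$ matrices with zero diagonal, and $T$ is transposition on $\mathcal E$.
- For $\Delta\in\mathcal E$ with rows $\Delta^k$ we set $\Xi\Delta=(\Delta^kx_n)_{(k,n)\in\bar\Lambda}$ and $V=\ker\Xi$. The compression of an operator $Q$ to $V$ is written $Q|_V$.

The signals are in *general position* if any $K$ of them are linearly independent. Then $\operatorname{rank}\bar X_k=z_k\le K-1$ and $\Xi$ is onto.

A chart around $\Phi$ is obtained by dividing the columns of $\Phi(I+\Delta)^{-1}$ by their norms $a_k(\Delta)$. Call the result $\Phi_\Delta$. Then
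$$\mathcal C_1(\Phi_\Delta)=\sum_ka_k(\Delta)\|x^k+\Delta^kX\|_1,\qquad a_k(\Delta)=1-(G\Delta)_{kk}+O(\|\Delta\|^2).$$

Let $S$ be the matrix $\operatorname{sign}(X)$ with its zeros replaced by a vector $d\in[-1,1]^{\bar\Lambda}$. The directional derivative of the cost is $\max_d\langle SX^*-GC,\Delta\rangle$. By convex separation, every local minimum has a *multiplier* $d$ for which
$$SX^*=GC.\tag{1}$$
This is the necessary condition of [2]. The sufficient condition of [2] asks in addition that $\|d\|_\infty<1$ and $V=\{0\}$. As in [5], we call such a minimum *sharp*.

When $V\ne\{0\}$ the second order decides. Given (1), the smooth function
$$\ell(\Delta):=\langle S,\Phi_\Delta^{-1}Y\rangle=\sum_ka_k(\Delta)\big(c_k+(\Delta CG)_{kk}\big)$$
is stationary at $0$. Its Hessian $Q=Q(G,c)$ is continuous in $G$ and linear in $c$. For $G=I$, expanding $a_k$ gives
$$\langle\Delta,Q\Delta\rangle=\sum_kc_k\big(\|\Delta e_k\|^2+2(\Delta^2)_{kk}\big),\qquad\text{so}\qquad H:=Q(I,\mathbf 1)=I+2T.\tag{2}$$

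*Lemma 2.1:* a) At a local minimum, $Q|_V\succeq0$.

b) If (1) holds with $\|d\|_\infty<1$ and $Q|_V\succ0$, then $\mathcal C_1(\Phi_\Delta)>\mathcal C_1(\Phi)$ on some punctured ball $0<\|\Delta\|<r$. One radius $r$ serves for all quadruples $(G,c,\Xi,d)$ near any given quadruple with these two properties.

*Proof:* For small $\Delta\in V$ the signs of the coefficients do not change, so the cost equals $\ell$. This proves a).

For b), compare $|x|$ with $S_{kn}x$ entry by entry. As long as all $a_k\ge1/2$,
$$\mathcal C_1(\Phi_\Delta)\ge\ell(\Delta)+\tfrac12(1-\|d\|_\infty)\|\Xi\Delta\|_1.$$
For large $L$ the operator $Q+L\Xi^*\Xi$ is positive definite, and for small $\Delta$ the last term is at least $L\|\Xi\Delta\|^2$. Taylor's formula for $\ell$ gives the claim. All these estimates are locally uniform in the quadruple. ∎

We will also use (1) as a system of equations. Fix the entries of $S$ outside $\bar\Lambda$ and put
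$$F=SX^*-G\operatorname{diag}(SX^*)\in\mathcal E.$$
This is the gradient of $\langle S,\Phi^{-1}Y\rangle$ in the chart at $\Phi$. At a solution of $F=0$, $X_{\bar\Lambda}=0$, the derivative of $(F,X_{\bar\Lambda})$ with respect to $(\Delta,d)$, for fixed $Y$, is therefore
$$\mathcal J=\begin{pmatrix}Q&\Xi^*\\ \Xi&0\end{pmatrix},\qquad|\det\mathcal J|=\det(\Xi\Xi^*)\,\big|\det Q|_V\big|.\tag{3}$$

## III. THE ZEROS OF A LOCAL MINIMUM

*Theorem 3.1:* a) For every $Y$ of rank $K$, every local minimum satisfies
$$\sum_{k\in J}z_k\ \ge\ \binom{|J|}2\qquad\text{for all }J\subseteq\{1,\dots,K\}.\tag{4}$$
This remains true with $\operatorname{rank}\bar X_k$ in place of $z_k$. In particular $|z|\ge K(K-1)/2$.

b) Let $z\in\{0,\dots,K-1\}^K$ satisfy (4). For some $N$ there is a non-empty open set of matrices $Y$ whose global minimiser is unique up to signs and order of the atoms and, suitably ordered, has profile $z$.

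The inequalities (4) are those of Landau's theorem on the scores in a tournament [9]. It is as if each pair of atoms played a match for one zero. For $K=2$ the cost is a quarter of the perimeter of a parallelogram circumscribed about $Y[-1,1]^N$, and a) is akin to the flush-edge property of minimum-perimeter enclosures [10]. Since $\mathcal C_1$ is also the criterion of oblique $L^1$ rotation in factor analysis [11], such a rotation of a full-rank loading matrix always produces at least $K(K-1)/2$ zero loadings.

*Proof of a):* We share the scale equally between atoms and coefficients, as in [12], and then rotate. Let $\Psi=\Phi C^{1/2}$, let $\Omega\ne0$ be antisymmetric and supported on $J\times J$, and put $u_k=e^{t\Omega}e_k$. The basis with atoms $\varphi_k(t)=\Psi u_k/\|\Psi u_k\|$ has coefficient rows $\|\Psi u_k\|\,u_k^*C^{-1/2}X$. By (1) and $\sum_k\|\Psi u_k\|^2=\sum_kc_k$, along this curve
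$$\ell=\sum_k\|\Psi u_k\|\langle\Psi u_k,\varphi_k\rangle=\sum_kc_k-\frac12\sum_k\|\Psi u_k\|^2\|\varphi_k(t)-\varphi_k\|^2.$$
The velocity of the curve in the chart is $-C^{1/2}\Omega C^{-1/2}\ne0$, so the second derivative at $t=0$ is negative.

Thus $Q$ is negative definite on a $\binom{|J|}2$-dimensional space of matrices whose rows outside $J$ vanish. On this space, membership of $V$ imposes at most $\sum_{k\in J}\operatorname{rank}\bar X_k$ linear conditions. By Lemma 2.1a) only the zero matrix satisfies them. ∎

*Proof of b):* A family of pairs covering a set $J$ has at most $\binom{|J|}2\le\sum_{k\in J}z_k$ members. By Hall's theorem we can assign each pair $\{j,k\}$ to one of its elements so that no $k$ receives more than $z_k$ pairs. Adding ordered pairs where needed, we get a set $\mathcal A$ of off-diagonal positions with exactly $z_k$ in row $k$, containing $(k,j)$ or $(j,k)$ for all $j\ne k$.

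We take $\Phi=I$ and build $Y_\varepsilon=X$ from two groups of columns. The first is
$$e_j+\varepsilon\sum_{i\ne j,k}e_i,\qquad(k,j)\in\mathcal A.$$
Let $E$ be the sum of $\operatorname{sign}(x)x^*$ over this group. The second contains, for each $j$ and each $\tau\in\{\pm1\}^K$ with $\tau_j=1$, the column
$$\lambda_{j\tau}e_j+\varepsilon\tau,\qquad\lambda_{j\tau}=L-2^{1-K}\sum_{i\ne j}\tau_iE_{ij}.$$
Here $L$ is so large that $\lambda_{j\tau}\ge1$ for $0<\varepsilon\le1$. The profile is $z$. The second group cancels the off-diagonal part of $E$, so (1) holds with $d=0$.

As $\varepsilon\to0$, the vector $c$ has a positive limit and $\Xi$ tends to the map $\Delta\mapsto\Delta_{\mathcal A}$. On the kernel of this map $\Delta_{kj}\Delta_{jk}=0$ for all $j,k$, so the form (2) is positive definite there. By Lemma 2.1b), $I$ is the only minimiser in a neighbourhood that does not depend on small $\varepsilon$.

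The columns of the limit $Y_0$ are positive multiples of the $e_j$. We have $\|\Phi^{-1}e_j\|_1\ge1$, with equality only if $e_j$ or $-e_j$ is an atom. Hence the global minimisers for $Y_0$ are the signed permutation matrices. For $Y$ near $Y_0$ the cost dominates a fixed multiple of $\|\Phi^{-1}\|$, so global minimisers exist and approach these matrices as $Y\to Y_0$. For small $\varepsilon$, therefore, $I$ is the unique global minimiser up to signs and order.

Fix such an $\varepsilon$. The matrix (3) is invertible, so by the implicit function theorem every $Y$ near $Y_\varepsilon$ has a nearby solution of (1) with the same sign pattern. Lemma 2.1b) and the preceding argument show that this solution is again the global minimiser. ∎

## IV. PROBABILISTIC ANALYSIS

For signals in general position, Theorem 3.1 leaves the range $D\le|z|\le2D$, with the sharp minima at the top. We now determine where in this range the minima lie when the signals are noise.

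### A. The Model

The entries of $Y$ are independent standard Gaussians. This is the model of [1] with an orthonormal basis and $p=1$. The signals are almost surely in general position.

Let $\mathcal N_z$ be the number of strict local minima with profile $z$, divided by $2^KK!$. Then $\mathcal N=\sum_z\mathcal N_z$ counts strict local minima up to signs and order of the atoms. Let $\mathcal N_{\rm sharp}$ count the sharp ones in the same way.

For a symmetric operator, let $\det_+$ be the determinant if the operator is positive definite and $0$ otherwise. On the zero space its value is $1$. For $z\in\{0,\dots,K-1\}^K$ define
$$w(z)=\prod_k\binom{K-1}{z_k}\cdot\mathbb E\det{}_+\big(H|_V\big).\tag{5}$$
Here $V=\{\Delta\in\mathcal E:\Delta^k\in V_k\text{ for all }k\}$, where the $V_k\subseteq\mathbb R^{K-1}$ are independent uniformly distributed subspaces of codimension $z_k$.

### B. Geometric Picture

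The following heuristic explains the constant that will appear. The operator $H$ equals $3$ on symmetric and $-1$ on antisymmetric matrices. Its quadratic form is therefore negative within $30^\circ$ of the antisymmetric matrices, and $V$ has to avoid this cone.

A single random direction makes an angle of about $45^\circ$ with the antisymmetric matrices. A uniformly random subspace of relative dimension $\delta$ gets closer by about $\arcsin\sqrt\delta$, as described by Wachter's law [13]. This suggests that the zeros must remove at least the fraction
$$\zeta:=\cos^215^\circ=\frac{2+\sqrt3}4$$
of all directions. The proof has to take into account that $V$ is random only row by row, and that the rows may have very different numbers of zeros.

### C. Main Theorems

*Theorem 4.1:* Fix $K\ge2$ and let
$$A_K=\frac1{K!}\,\big(8\pi(\pi-2)\big)^{-K(K-1)/4}\prod_{j=1}^K\frac{\pi^{j/2}}{\Gamma(j/2)}.$$
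In the Gaussian model, for every $z\in\{0,\dots,K-1\}^K$ and $N\to\infty$,
$$\mathbb E\mathcal N_z=\big(A_Kw(z)+o(1)\big)N^{K(K-1)/4},\qquad\mathbb E\mathcal N_{\rm sharp}=\big(A_K+o(1)\big)N^{K(K-1)/4}.$$
Outside an event whose probability is exponentially small in $N$, all local minima are strict.

For $K=2$ we have $w(1,1)=w(1,0)=w(0,1)=1$ and $w(0,0)=0$. Planar noise thus has on average about $0.88\sqrt N$ strict local minima, of which about $0.29\sqrt N$ are sharp. In high dimension the sharp ones become a small minority.

*Theorem 4.2:* For every $\varepsilon>0$ there is $b>0$ such that in the Gaussian model, for all large $K$,
$$\lim_{N\to\infty}\frac1{\mathbb E\mathcal N}\sum_{z:\ \left|\frac{|z|}{K(K-1)}-\zeta\right|\ge\varepsilon}\mathbb E\mathcal N_z\ \le\ e^{-bK^2}.$$
Moreover
$$\lim_{K\to\infty}\lim_{N\to\infty}\frac1{K(K-1)}\log\frac{\mathbb E\mathcal N}{\mathbb E\mathcal N_{\rm sharp}}=\frac32\log2+\frac{\sqrt3}4\log\frac{2-\sqrt3}{\sqrt3}=0.2316\ldots\tag{6}$$

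### D. Counting the Minima

This subsection proves Theorem 4.1. Constants may depend on $K$, and $\kappa=\sqrt{2/\pi}$. We first show that on nearly isotropic data every local minimum is nearly orthonormal.

*Lemma 4.3:* Suppose that $0<r\le\|v^*Y\|_1\le R$ for all unit vectors $v$. Then (1) implies $r\le c_k\le R$ and $\sum_{j\ne k}G_{kj}^2\le R/r-1$ for all $k$.

*Proof:* The rows of $\Phi^{-1}$ have norm at least $1$, so $c_k\ge r$. By (1),
$$\sum_jc_jG_{kj}^2=(SX^*G)_{kk}=(SY^*\Phi)_{kk}\le\|\varphi_k^*Y\|_1\le R.\qquad∎$$

Next we need a local limit theorem. Call a set of columns *balanced* if each $\tau\in\{\pm1\}^K$ is the sign vector of at least $2^{-K-1}N$ of them. For fixed $m$, take $N-m$ independent vectors $x_n$ with the density $\phi_G$ of the centred Gaussian law of covariance $\Sigma=G^{-1}$. Put
$$M=\sum_n\operatorname{sign}(x_n)x_n^*.$$
One summand has mean $\bar M(G)$, with entries $\kappa\Sigma_{kj}/\sqrt{\Sigma_{kk}}$. Given balanced signs, $M$ is a surjective linear function of the $x_n$. Let $p_G$ be the density of $M$ on the balanced event, defined pointwise by integrating over the fibres of these linear maps.

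*Lemma 4.4:* Let $\tilde p_{N,G}(u)=N^{K^2/2}p_G(N\bar M(G)+\sqrt Nu)$. There are $b,b'>0$ such that $\tilde p_{N,G}(u)\le b'e^{-b\|u\|}$ for all large $N$ and all $G$ near $I$. If $G_N\to I$ and $u_N\to u$, then $\tilde p_{N,G_N}(u_N)\to p_\infty(u)$, where $p_\infty$ is the centred Gaussian density with the covariance of one summand at $G=I$.

*Proof:* We use two facts about log-concave densities in a fixed dimension. Those with mean zero and identity covariance have a common envelope $b'e^{-b\|u\|}$ [14]. Weak convergence to a non-degenerate Gaussian implies uniform convergence of the densities [15].

Write $(M-N\bar M(G))/\sqrt N=U+U'$, where $U'$ is the conditional mean given the signs. Up to $O(N^{-1/2})$, $U'$ is a normalised sum of bounded centred i.i.d. terms. It is uniformly subgaussian, and asymptotically Gaussian as $G_N\to I$.

Given the signs, the $x_n$ are independent Gaussians restricted to orthants, so $U$ is centred and log-concave. For a test matrix $Z$, a column with signs $\tau$ contributes a variance comparable to $\|Z^*\tau\|^2$, and $\sum_\tau\|Z^*\tau\|^2=2^K\|Z\|^2$. On the balanced event the covariance of $U$ is therefore bounded above and below. The first fact bounds its conditional density, and averaging over $U'$ gives the envelope.

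As $G_N\to I$, the sign frequencies tend to $2^{-K}$ in probability. By the central limit theorem and the second fact, the conditional density of $U$ then converges uniformly, in probability, to a fixed Gaussian density. Averaging over $U'$ gives $p_\infty$ by the law of total covariance. ∎

*Proof of Theorem 4.1:*

**Step 1: localisation.** For $Y$ in general position we have $\mathcal N=O(N^{2D})$. Indeed, each row of $X$ has $O(N^{K-1})$ possible sign patterns. A strict local minimum with $\operatorname{sign}X=\sigma$ is a strict local minimum of $\operatorname{tr}(\Phi^{-1}Y\sigma^*)$ under the at most $2D$ constraints $X_{\bar\Lambda}=0$. These problems form finitely many semialgebraic families that do not depend on $N$. Their sets of strict local minima are countable and semialgebraic, hence finite. Finite fibres of a semialgebraic family have bounded size [16], which gives the claim.

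Fix a small neighbourhood $\mathcal U$ of $(I,\kappa\mathbf 1)$. Call a minimum *admissible* if $(G,c/N)\in\mathcal U$ and the columns of $X$ are balanced. For any $\varepsilon>0$ the following two statements hold outside an event of exponentially small probability.

- For all unit $v$, $\|v^*Y\|_1/N$ is within $\varepsilon$ of $\kappa$. This follows from Gaussian concentration and a net.
- For all open simplicial cones, the fraction of signals in the cone is within $\varepsilon$ of its Gaussian measure. This is the Vapnik–Chervonenkis inequality.

For small $\varepsilon$, Lemma 4.3 then makes all local minima admissible. By the polynomial bound, counting only admissible minima changes the expectations by $o(1)$.

**Step 2: a Kac–Rice formula.** Fix a balanced pattern $\sigma$ with profile $z$, and consider the triples $(\Phi,X,d)$ with $\operatorname{sign}X=\sigma$ and $d\in\mathbb R^{\bar\Lambda}$. The map $F$ is a submersion already as a function of the columns without zeros. Hence $\{F=0\}$ is a manifold of dimension $KN$, and its subsets $\{d_{kn}=\pm1\}$ have smaller dimension.

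Equip $\mathcal D$ with the volume form that equals Lebesgue measure at the centre of each chart. By (3), the map $(\Phi,X,d)\mapsto(\Phi X,F)$ has Jacobian $|\det\Phi|^N|\det\mathcal J|$ on $\{F=0\}$. Apply Sard's theorem to the map $\Phi X$ on this manifold. Almost surely, every admissible local minimum has $\|d\|_\infty<1$ and $\det\mathcal J\ne0$.

By Lemma 2.1, the admissible local minima are then exactly the admissible solutions with $\|d\|_\infty<1$ and $Q|_V\succ0$. They are strict, they are sharp precisely when $|z|=2D$, and their multipliers are unique because $\Xi$ is onto.

Now apply the area formula to the same map, and sum over all $\sigma$ with a given zero set $\bar\Lambda$. Let $m\le|z|$ columns contain zeros. Let $x$ collect their non-zero entries and let $B$ be their contribution to $SX^*$. The equation $F=0$ says that the contribution $M$ of the other columns equals $GC-B$, and the change of variables $M\mapsto(c,F)$ has Jacobian $1$. The factor $|\det\Phi|^N$ turns the density of $Y$ into a product of densities $\phi_G$. So the expected number of admissible minima with zero set $\bar\Lambda$ is
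$$\int p_G(GC-B)\,\det(\Xi\Xi^*)\,\det{}_+(Q|_V)\prod_n\phi_G(x_n)\ \mathrm d(\Phi,c,d,x).\tag{7}$$
The product runs over the $m$ columns, and the domain is $(G,c/N)\in\mathcal U$, $\|d\|_\infty<1$.

**Step 3: asymptotics.** The integrand depends on $\Phi$ only through $G$. At an orthonormal basis, $\Delta$ changes $G_{jk}$ to first order by $-(\Delta_{jk}+\Delta_{kj})$, and the rotation angles are $\pm(\Delta_{jk}-\Delta_{kj})/2$. This substitution has Jacobian $1$. The image of the volume of $\mathcal D$ under $\Phi\mapsto G$ therefore has a continuous density whose value at $I$ is
$$\operatorname{vol}O(K)=\prod_{j=1}^K\frac{2\pi^{j/2}}{\Gamma(j/2)}.$$

Substitute $G=I+W/\sqrt N$ and $c=\kappa N\mathbf 1+\sqrt N\eta$. The argument of $\tilde p_{N,G}$ is
$$u=\frac{GC-B-N\bar M(G)}{\sqrt N}\ \longrightarrow\ \operatorname{diag}(\eta)+2\kappa W.$$
The limit is an injective linear function of $(W,\eta)$. For small $\mathcal U$, Taylor's formula thus gives $\|u\|\ge b(\|W\|+\|\eta\|)-\|B\|$ throughout the domain, with some $b>0$. Lemma 4.4 and the Gaussian decay in $x$ justify dominated convergence.

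The substitution and the scaling of $p_G$ contribute $N^{-3D/2}$. The determinant of $Q|_V$ contributes $N^{2D-|z|}$. Hence (7) is $O(N^{D/2-|z|})$. Only $O(N^{|z|-1})$ zero sets have two zeros in one column, so these are negligible. The others number $(1+o(1))N^{|z|}/\prod_kz_k!$, and for them the limiting integral factorises.

Under $p_\infty$ the differences $u_{jk}-u_{kj}$, $j<k$, are independent with variance $2-2\kappa^2$. Therefore
$$\int p_\infty\big(\operatorname{diag}(\eta)+2\kappa W\big)\,\mathrm d(W,\eta)=\big(4\kappa\sqrt{\pi-2}\big)^{-D}.$$
The integral over $d$ gives $2^{|z|}$, and the Gaussian density at the zero entries gives $(2\pi)^{-|z|/2}$. Their product is $\kappa^{|z|}$.

The remaining integral over $x$ is an expectation over independent standard Gaussian matrices $\bar X_k$. We have $\det(\Xi\Xi^*)=\prod_k\det(\bar X_k^*\bar X_k)$. The $k$-th factor has mean $(K-1)!/(K-1-z_k)!$ and is independent of the uniform subspace $V_k=\ker\bar X_k^*$. Finally $Q/N\to\kappa H$, which gives a factor $\kappa^{2D-|z|}$. Altogether
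$$N^{-D/2}\,\mathbb E\mathcal N_z\ \longrightarrow\ \frac{\operatorname{vol}O(K)}{2^KK!}\left(\frac{\kappa}{4\sqrt{\pi-2}}\right)^{D}w(z)=A_Kw(z).\qquad∎$$

### E. Estimating the Individual Weights

Theorem 4.2 is now a statement about the weights (5). From here on constants do not depend on $K$.

Write $V_k=U_kV_k^0$ with independent Haar matrices $U_k\in SO(K-1)$. A function of $(U_1,\dots,U_K)$ that is $L$-Lipschitz for the joint Frobenius norm deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-(K-3)\varepsilon^2/(24L^2)}$ [17, Thm. 5.17].

Let $\mu_V$ be the eigenvalue counting measure of $T|_V$, divided by $2D$. It lives on $[-1,1]$ and has mass $1-|z|/(2D)$. For Lipschitz $f$, the Hoffman–Wielandt inequality shows that $\int f\,d\mu_V$ is $O(1/K)$-Lipschitz. So for large $K$, uniformly in $z$,
$$\mathbb P\Big(\Big|\int f\,d\mu_V-\mathbb E\int f\,d\mu_V\Big|>\varepsilon\Big)\le2e^{-b_f\varepsilon^2K^3}.\tag{8}$$

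Put $\delta_*=1-\zeta$, so that $16\delta_*(1-\delta_*)=1$. For $0\le\delta\le\delta_*$ and $0\le t\le2$ define
$$\theta=\frac{2\delta}{1+\sqrt{1-4t^2\delta(1-\delta)}},\qquad\Theta_t(\delta)=\tfrac12\log(1-t^2\theta^2)-\delta\log\theta-(1-\delta)\log(1-\theta),$$
with $\Theta_t(0)=0$. The number $\theta$ is the smallest root of $t^2(1-\delta)\theta^2-\theta+\delta$, and the expression for $\Theta_t$ is stationary in $\theta$ at this root. Consequently $\Theta_0$ is the binary entropy, and in the interior of the domain
$$\partial_t\Theta_t=-\frac{t\theta^2}{1-t^2\theta^2},\qquad\partial_\delta\Theta_t=\log\frac{1-\theta}\theta>0.\tag{9}$$

The next lemma shows that distributing the zeros unevenly over the rows brings no advantage.

*Lemma 4.5:* Let $K\to\infty$ along any sequence of profiles for which $\mathbb E\mu_V$ converges weakly to a measure $\mu$ of mass $\delta$ supported in $[-\frac12,1]$. Then $\delta\le\delta_*$ and
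$$\Theta_0(\delta)+\int\log(1+2\lambda)\,d\mu(\lambda)\le\Theta_2(\delta).$$
Equality holds if $\delta<\delta_*$ and each profile has $z_1=\dots=z_K$.

*Proof:* We first derive a resolvent identity from rotation invariance, a method used in [18]. Let $O$ be an isometry onto $V$ and $P=OO^*$. For $0\le t\le\frac12$ put
$$H_t=I+tT,\qquad R=O(O^*H_tO)^{-1}O^*,\qquad L=I-RH_t.$$
These operators on $\mathcal E$ are uniformly bounded, and their entries are indexed by off-diagonal positions.

Take positions $\alpha,\beta$ in row $k$ and $\Omega=e_\alpha e_\beta^*-e_\beta e_\alpha^*$. Replacing $O$ by $e^{s\Omega}O$ preserves the law of $V$. The resulting derivative $L\Omega R-R\Omega L^*$ of $R$ therefore has mean zero. Its $(\alpha,\gamma)$ entry gives
$$\mathbb E\big[L_{\alpha\alpha}R_{\beta\gamma}-L_{\alpha\beta}R_{\alpha\gamma}-R_{\alpha\alpha}L_{\gamma\beta}+R_{\alpha\beta}L_{\gamma\alpha}\big]=0.$$

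Sum over $\alpha$ in row $k$. The second and fourth terms sum to $O(1)$. The projection onto row $k$ commutes with $P$, while $R=PR$ and $RH_tP=P$. Hence $\sum_\alpha L_{\alpha\alpha}=z_k$. The sum $\sum_\alpha R_{\alpha\alpha}$ is $O(\sqrt K)$-Lipschitz and so has variance $O(1)$. Set
$$\rho_k=\frac1{K-1}\sum_\alpha\mathbb ER_{\alpha\alpha},\qquad g_k=\rho_k+\frac{z_k}{K-1}.$$
With $\beta=(k,j)$ and $\beta'=(j,k)$ we obtain
$$g_k\,\mathbb ER_{\gamma\beta}=\rho_k\big(\mathbf 1_{\gamma=\beta}-t\,\mathbb ER_{\gamma\beta'}\big)+O(1/K).$$
Using this for the entries $(\beta,\beta)$ and $(\beta,\beta')$ and eliminating $\mathbb ER_{\beta\beta'}$ gives
$$(g_kg_j-t^2\rho_k\rho_j)\,\mathbb ER_{\beta\beta}=\rho_kg_j+O(1/K).\tag{10}$$

We now pass to the limit. For a measure $\nu$ of mass $|\nu|\le1$ on $[-1,1]$, write
$$\rho_\nu=\int\frac{d\nu(\lambda)}{1+t\lambda},\qquad g_\nu=\rho_\nu+1-|\nu|.$$
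Let $\mu_\beta$ be the expected spectral measure of $T|_V$ at the vector $Pe_\beta$, and let $\mu_k$ be its average over row $k$. Then $\mathbb ER_{\beta\beta}=\rho_{\mu_\beta}$, $\rho_k=\rho_{\mu_k}$ and $g_k=g_{\mu_k}$.

Choose $\beta=(k,j)$ uniformly at random. By compactness, along a subsequence $(\mu_\beta,\mu_k,\mu_j)$ converges in law to a triple $(\nu_0,\nu,\nu')$. Here $\nu$ and $\nu'$ are i.i.d., $\mathbb E[\nu_0\mid\nu]=\nu$ and $\mathbb E\nu=\mu$. All three measures are therefore almost surely supported in $[-\frac12,1]$, and the limit of (10) extends analytically to $0\le t<2$. With $\xi=\rho_\nu/g_\nu\in[0,1]$, and $\xi'$ defined likewise, it reads
$$(1-t^2\xi\xi')\,\rho_{\nu_0}=\xi.$$

Since $\rho_{\nu_0}\ge0$, we have $t^2\xi\xi'<1$ almost surely. Taking conditional expectations gives $\mathbb E[(1-t^2\xi\xi')^{-1}\mid\nu]=g_\nu$. This also holds when $\xi=0$, because then $\nu=0$. Writing $m_i=\mathbb E\xi^i$, $g=g_\mu$ and $\rho=\rho_\mu$, we get
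$$g=\sum_{i\ge0}t^{2i}m_i^2,\qquad\rho=\sum_{i\ge0}t^{2i}m_im_{i+1}.$$
The Cauchy–Schwarz inequality yields
$$t^2\rho^2\le g(g-1).\tag{11}$$

Put $\vartheta=\rho/g=1-(1-\delta)/g$. By (11) we have $g\ge1$, $\vartheta\ge\delta$ and $t\vartheta<1$, so $\delta\le\frac12$. Also (11) can be rewritten as
$$t^2(1-\delta)\vartheta^2-\vartheta+\delta\le0.$$
The discriminant must be non-negative for all $t<2$, which gives $\delta\le\delta_*$. Furthermore $\vartheta\ge\theta$, so $g\ge(1-\delta)/(1-\theta)=(1-t^2\theta^2)^{-1}$. By (9),
$$\frac d{dt}\int\log(1+t\lambda)\,d\mu=\frac{1-g}t\le\partial_t\Theta_t(\delta).$$
Integrating over $0<t<2$ proves the inequality.

For constant profiles all $\mu_k$ coincide by symmetry. Then $\xi$ is deterministic and (11) is an equality. For $\delta<\delta_*$ the two roots of the quadratic stay apart, so $\vartheta=\theta$ by continuity from $t=0$. ∎

It remains to exclude isolated negative eigenvalues below the threshold.

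*Lemma 4.6:* Let $z_1=\dots=z_K$ and $z_1/K\to1-\delta$ with $0<\delta<\delta_*$. Then there is $\eta>0$ such that $\mathbb P(H|_V\succeq\eta I)\to1$.

*Proof:* Choose $0<\omega<\pi/12$ with $\cos(\pi/12-\omega)<\sqrt{1-\delta}$. Let $\mathcal K$ be the set of unit $\Delta\in\mathcal E$ within angle $\pi/6+\omega$ of the antisymmetric matrices. All other unit $\Delta$ satisfy
$$\langle\Delta,H\Delta\rangle\ge\eta:=4\sin^2(\pi/6+\omega)-1>0.$$
So it suffices to show that $V$ misses $\mathcal K$.

We use Gordon's comparison theorem [19] with several independent matrices, as in [20]. Let $\mathsf A,\mathsf B$ be centred continuous Gaussian processes indexed by $(\Delta,u)$ in a product of compact sets. Suppose that the covariances of $\mathsf A$ dominate those of $\mathsf B$, with equality when the two values of $\Delta$ agree. The theorem states that $\min_\Delta\max_u\mathsf A$ then stochastically dominates $\min_\Delta\max_u\mathsf B$.

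Take independent standard Gaussian $Z_k\in\mathbb R^{z_1\times(K-1)}$, $\gamma_k\in\mathbb R$, $v_k\in\mathbb R^{z_1}$ and $W\in\mathcal E$, and realise $V_k$ as $\ker Z_k$. For $\Delta\in\mathcal K$ and $\sum_k\|u_k\|^2=1$ define
$$\mathsf A=\sum_k\big(\langle u_k,Z_k\Delta^k\rangle+\gamma_k\|u_k\|\|\Delta^k\|\big),\qquad\mathsf B=\sum_k\big(\|\Delta^k\|\langle v_k,u_k\rangle-\|u_k\|\langle W^k,\Delta^k\rangle\big).$$
The difference of the covariances at $(\Delta,u)$ and $(\tilde\Delta,\tilde u)$ is
$$\sum_k\big(\|u_k\|\|\tilde u_k\|-\langle u_k,\tilde u_k\rangle\big)\big(\|\Delta^k\|\|\tilde\Delta^k\|-\langle\Delta^k,\tilde\Delta^k\rangle\big),$$
so the theorem applies.

Put $r_k=\|\Delta^k\|$, $u_k=r_kv_k/\|v_k\|$ and $W_r=\operatorname{diag}(r)W$. Then
$$\mathsf B=\sum_kr_k^2\|v_k\|-\langle W_r,\Delta\rangle.$$
With probability tending to one, $\|v_k\|^2=(1-\delta+o(1))K$ and $\|W^k\|^2=(1+o(1))K$ uniformly in $k$. With probability tending to one, the symmetric matrix $(W_{kj}W_{jk})$ also has operator norm $o(K)$, since the trace of its fourth power has mean $O(K^3)$.

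Thus, uniformly in $r$, we have $\|W_r\|^2=(1+o(1))K$ and $\langle W_r,TW_r\rangle=o(K)$. So $W_r$ makes an angle $\pi/4+o(1)$ with the antisymmetric matrices, and an angle of at least $\pi/12-\omega-o(1)$ with $\Delta$. It follows that $\min\max\mathsf B\ge b\sqrt K$ for some $b>0$ with probability tending to one. The same then holds for $\mathsf A$.

A point of $V\cap\mathcal K$ would give $\min\max\mathsf A\le\max_k|\gamma_k|$, which is $o(\sqrt K)$ in probability. ∎

*Proof of Theorem 4.2:* Consider any sequence of profiles with $1-|z|/(2D)\to\delta$. Pass to a subsequence along which $\mathbb E\mu_V\to\mu$. The product of binomial coefficients in (5) is at most $\binom{2D}{|z|}=e^{2D(\Theta_0(\delta)+o(1))}$, and $\det_+(H|_V)\le3^{2D}$.

Suppose that $\mu$ charges $[-1,-\frac12)$, as it must by Lemma 4.5 when $\delta>\delta_*$. Then (8) with $f(\lambda)=\max(-\frac12-\lambda,0)$ gives $\mathbb P(H|_V\succ0)\le e^{-bK^3}$ for some $b>0$. Hence $(2D)^{-1}\log w(z)\to-\infty$.

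Otherwise apply (8) to $f(\lambda)=\log\max(1+2\lambda,\eta)$, and let $\eta\downarrow0$ after $K\to\infty$. Lemma 4.5 gives
$$\limsup\frac1{2D}\log w(z)\le\Theta_2(\delta).\tag{12}$$

For constant profiles with $0<\delta<\delta_*$, the product of binomial coefficients equals $e^{2D(\Theta_0(\delta)+o(1))}$. Take $\eta$ from Lemma 4.6. Then $\mu$ is supported where $1+2\lambda\ge\eta$, and with probability tending to one $\log\det_+(H|_V)=2D\int f\,d\mu_V$. By (8) and the equality case of Lemma 4.5,
$$\frac1{2D}\log w(z)\to\Theta_2(\delta).$$

There are only $K^K=e^{o(D)}$ profiles, and $\Theta_2$ is continuous and strictly increasing on $[0,\delta_*]$. Therefore $(2D)^{-1}\log\sum_zw(z)\to\Theta_2(\delta_*)$, while the profiles with $\big||z|/(2D)-\zeta\big|\ge\varepsilon$ contribute at a strictly smaller exponential rate. At $\delta=\delta_*$ and $t=2$ we have $\theta=1-\sqrt3/2$, which gives the value in (6). Theorem 4.1 turns these two statements into the claims. ∎

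## V. DISCUSSION

We have seen that the $\ell_1$-criterion spends at least half of its $K(K-1)$ degrees of freedom on exact zeros, for any data spanning the space. On Gaussian noise, the expected number of bases that pass the local identifiability condition grows without bound as more signals are collected. The condition certifies a local minimum, but on its own it does not certify a sparse model. A row with at least $K$ zeros is different, because it cannot occur for signals in general position.

The probabilistic results have two limitations. They concern expected counts, and Theorem 4.2 lets $N$ grow before $K$. It would be desirable to find the limit law of $\mathcal N/N^{K(K-1)/4}$ and to treat $N$ proportional to $K$, where columns with several zeros can no longer be neglected. We also do not know whether the global minimiser on noise, or the output of a descent algorithm, has the fraction $(2+\sqrt3)/4$ of zeros. Finally, it remains to find the counterpart of Theorem 3.1 for overcomplete dictionaries.

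## REFERENCES

[1] R. Gribonval and K. Schnass, "Basis identification from random sparse samples," *Proc. SPARS*, 2009.

[2] R. Gribonval and K. Schnass, "Dictionary identification – sparse matrix-factorisation via ℓ₁-minimisation," *IEEE Trans. Inf. Theory* 56, 2010.

[3] S. Wu and B. Yu, "Local identifiability of ℓ₁-minimization dictionary learning: a sufficient and almost necessary condition," arXiv:1505.04363.

[4] Q. Geng, H. Wang and J. Wright, "On the local correctness of ℓ¹ minimization for dictionary learning," arXiv:1101.5672.

[5] Y. Wang, S. Wu and B. Yu, "Unique sharp local minimum in ℓ₁-minimization complete dictionary learning," arXiv:1902.08380.

[6] W. Dorrell, "How optimality structures sparse dictionaries: theory for interpreting SAE representations," arXiv:2606.02385.

[7] A. Auffinger, G. Ben Arous and J. Černý, "Random matrices and complexity of spin glasses," *Comm. Pure Appl. Math.* 66, 2013.

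[8] S. Franz, A. Sclocchi and P. Urbani, "Critical jammed phase of the linear perceptron," arXiv:1902.08243.

[9] H. G. Landau, "On dominance relations and the structure of animal societies III," *Bull. Math. Biophys.* 15, 1953.

[10] J. Mitchell and V. Polishchuk, "Minimum-perimeter enclosures," *Inform. Process. Lett.* 107, 2008.

[11] X. Liu, G. Wallin, Y. Chen and I. Moustaki, "Rotation to sparse loadings using $L^p$ losses and related inference problems," *Psychometrika* 88, 2023.

[12] F. Bach, J. Mairal and J. Ponce, "Convex sparse matrix factorizations," arXiv:0812.1869.

[13] K. Wachter, "The limiting empirical measure of multiple discriminant ratios," *Ann. Statist.* 8, 1980.

[14] A. Kim and R. Samworth, "Global rates of convergence in log-concave density estimation," *Ann. Statist.* 44, 2016.

[15] M. Cule and R. Samworth, "Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density," *Electron. J. Stat.* 4, 2010.

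[16] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge Univ. Press, 1998.

[17] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge Univ. Press, 2019.

[18] L. Pastur and V. Vasilchuk, "On the law of addition of random matrices," *Comm. Math. Phys.* 214, 2000.

[19] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.* 50, 1985.

[20] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma and B. Hassibi, "A novel Gaussian min-max theorem and its applications," preprint, 2024.
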